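# THE NUMBER OF EQUATION SYSTEMS NEEDED TO SOLVE COMPLEMENTARITY PROBLEMS WITH Z-FUNCTIONS AND M-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamir's algorithm reduces a complementarity problem with a Z-function to at most $n$ systems of equations. We study how many systems are needed when a diagonal linear term may be added and each system is solved exactly. Let $f$ be an M-function on $\mathbf R^n$, and let $\kappa$ bound $\|f(0)\|$ and the Lipschitz constants of $f$ and $f^{-1}$. If $f$ is monotone, or if the sum of its components is isotone, then $O(\log^4(n\kappa/\varepsilon))$ systems give the least solution to within $\varepsilon$. Neither differentiability nor convexity is assumed. Without such an additional hypothesis, deterministic algorithms need $n$ systems, even for $\kappa=25n$ and constant accuracy. For monotone functions without the Z-property they need $\Omega(\sqrt n)$ systems when $\kappa=n^2$ and $\varepsilon=1/n$. This is within a logarithmic factor of the cost of path following from a centered point.

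## 1. Introduction

Let $f$ map $\mathbf R^n$ into itself. We seek a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0, \tag{1}$$

$$x^Tf(x)=0. \tag{2}$$

The usual constant vector $q$ is absorbed in $f$. Solutions of (1) are called *feasible*, and solutions of (1)–(2) *complementary*.

Tamir [14], extending Chandrasekaran's method for matrices [3], proved that a feasible problem with a continuous Z-function is solved in at most $n$ cycles, each of which solves a principal subsystem of $f(x)=0$. The result is the least feasible vector. Thus a solver for the equations yields a solver for the inequalities, at a cost of a factor $n$. His algorithm does incur this factor. For $f(x)=(x_1-1,\,x_2-x_1,\dots,x_n-x_{n-1})$ its error stays equal to $1$ until the last cycle.

We ask whether the factor is necessary. By a *cycle* we mean the exact solution of one system

$$\alpha_i f_i(x)+\beta_i x_i=b_i,\qquad i=1,\dots,n, \tag{3}$$

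where $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i>0$. Each complementarity condition is thereby replaced by a straight line in the plane of $x_i$ and $f_i(x)$. Evaluations of $f$, principal subsystems, active set steps and diagonal resolvents are all cycles.

Let $\kappa$ bound $\|f(0)\|$ and the Lipschitz constants of $f$ and $f^{-1}$, and let $\varepsilon$ be the permitted distance from the solution, all in the maximum norm. We prove three results.

1. *Accretive M-functions need only polylogarithmically many cycles* (Theorem 3.4). Fix $1\le p<\infty$. Suppose the M-function $f$ is accretive in a weighted $\ell_p$ sense, with weights that are at least $1$ and have sum $D$. Then $O(\log^4(\kappa D/\varepsilon))$ cycles suffice. The case $p=2$ includes all monotone M-functions. The case $p=1$ concerns the two applications named in [14]: nonlinear Leontief systems, when marginal value added is nonnegative, and nonlinear networks, when flow is conserved.

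2. *For general M-functions Tamir's algorithm is optimal to within one cycle* (Theorem 4.3). Deterministic algorithms need $n$ cycles and randomized ones $\Omega(n)$, already for $\kappa=25n$ and any $\varepsilon<1/2$.

3. *Monotonicity alone is not enough* (Theorem 4.5). For strongly monotone functions with $\kappa=n^2$ and $\varepsilon=1/n$, deterministic algorithms need $\Omega(\sqrt n)$ cycles. From a centered starting point, $O(\sqrt n\log n)$ suffice (Proposition 4.6).

So the M-property and monotonicity each leave a polynomial dependence on the dimension, while together they reduce it to a polylogarithmic one. These bounds count cycles, not the work inside a cycle.

The classical termination bounds for active set methods and policy iteration on obstacle problems with M-matrices are linear in $n$; see [2, 9]. Path following solves monotone linear problems with $O(\sqrt n\log(1/\varepsilon))$ linear systems [10]. The closest result to Theorem 3.4 in the literature we know is due to Vladu [16], who reduces the factor $\sqrt n$ to $n^{1/3}$ for symmetric M-matrices. Chen, Peng and Wang [4] obtain nearly linear running time for graph Laplacians, by reworking the equation solver instead of calling it. The recent polynomial algorithms for $\ell_p$-nonexpansive maps [7, 17, 18] use evaluations only, and their bounds are polynomial in $n$.

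Lower bounds for particular families of interior point methods on linear programs appear in [8, 15]. Theorem 4.5 covers every deterministic choice of the systems (3), but its examples are nonlinear.

Our algorithm uses multiplicative reweighting in the manner of Clarkson [5]. The lower bounds reveal hidden data one piece at a time, as in Nemirovski [12].

## 2. Definitions and preliminary results

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $e^j$ for the unit vectors. Inequalities, minima and positive parts of vectors are taken componentwise.

**Definition 2.1.** Let $f:\mathbf R^n\to\mathbf R^n$ and $\kappa\ge2$.

(a) $f$ is a *Z-function* if $f_i$ is nonincreasing in $x_j$ whenever $i\ne j$. It is an *M-function* [13] if it is also inverse isotone, meaning that $f(x)\le f(y)$ implies $x\le y$.

(b) $f$ is *monotone* if $(x-y)^T(f(x)-f(y))\ge0$ for all $x,y$. It is *strongly monotone with modulus* $\nu>0$ if this product is at least $\nu|x-y|^2$.

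(c) $f$ is *$\kappa$-regular* if $\|f(0)\|\le\kappa$ and, for all $x,y$,
$$\kappa^{-1}\|x-y\|\le\|f(x)-f(y)\|\le\kappa\|x-y\|.$$

A regular function is a bijection, since its range is closed and, by invariance of domain, open.

**Definition 2.2.** An *algorithm* has access to $f$ only through cycles. In each cycle it chooses a system (3), using all earlier answers, and receives the solution $x$ together with $f(x)$.

Every system that occurs below has exactly one solution. The next lemma collects standard order arguments in the form we need.

**Lemma 2.3.** *Let $f$ be a $\kappa$-regular M-function.*

(a) *If $x\le y$, then $f_i(y)-f_i(x)\le\kappa(y_i-x_i)$ for all $i$.*

(b) *If $f_i(x)\le f_i(y)$ for every $i$ with $x_i>y_i$, then $x\le y$.*

(c) *The left side of (3) is inverse isotone, and (3) has a unique solution.*

(d) *The vector $\bar u=f^{-1}(\kappa\mathbf 1)$ is feasible, and $\|\bar u\|\le2\kappa^2$. There is a unique complementary solution $x^*$, and it is the least feasible vector.*

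(e) *If $x$ is feasible and $\min(x,f(x))\le\eta\mathbf 1$, then $\|x-x^*\|\le\kappa^2\eta$.*

*Proof.* (a) Pass from $x$ to $y$ by raising the coordinates other than $i$ first. This does not increase $f_i$.

(b) Put $z=\min(x,y)$. If $x_i>y_i$, then $f_i(z)\ge f_i(y)\ge f_i(x)$. Otherwise $z_i=x_i$, and again $f_i(z)\ge f_i(x)$. Hence $x\le z\le y$.

(c) Denote the left side by $F$. If $F(x)\le F(y)$ and $x_i>y_i$, then $\alpha_i>0$ and $f_i(x)\le f_i(y)$. So $F$ is inverse isotone by (b), and solutions are unique.

For $t>0$ put $y^\pm=f^{-1}(f(0)\pm t\mathbf 1)$. Inverse isotonicity and (a) give $y^+\ge(t/\kappa)\mathbf 1$ and $y^-\le-(t/\kappa)\mathbf 1$. Thus $F(y^-)\le b\le F(y^+)$ for large $t$. By (a), the map $x\mapsto x-h(F(x)-b)$ is isotone for small $h>0$. It sends the box $[y^-,y^+]$ into itself and therefore has a fixed point.

(d) Since $f(\bar u)\ge f(0)$, we have $\bar u\ge0$, and regularity gives the norm bound. A feasible problem with a continuous Z-function has a complementary solution $x^*$ [14, Theorem 3.2]. If $y$ is feasible and $x_i^*>y_i$, then $f_i(x^*)=0\le f_i(y)$. By (b), $x^*\le y$. This also proves uniqueness.

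(e) Let $y=f^{-1}(f(x^*)+\kappa\eta\mathbf 1)$. By (a) and regularity,
$$x^*+\eta\mathbf 1\le y\le x^*+\kappa^2\eta\mathbf 1.$$
If $x_i>y_i$, then $x_i>\eta$, so $f_i(x)\le\eta\le f_i(y)$. Now (b) and (d) give $x^*\le x\le y$. ∎

Fix $1\le p<\infty$. Put $\psi(t)=t^{p-1}$ for $t>0$ and $\psi(t)=0$ for $t\le0$.

**Definition 2.4.** A Z-function $f$ is *$p$-accretive with weights* $d_i\ge1$ if

$$\sum_i d_i\,\psi(x_i-y_i)\,\bigl(f_i(x)-f_i(y)\bigr)\ge0 \tag{4}$$

whenever $x\ge y$. We write $D=\sum_i d_i$.

A monotone Z-function is 2-accretive with unit weights. A Z-function for which $d^Tf$ is isotone is 1-accretive, because the terms of $d^T(f(x)-f(y))$ omitted from (4) are nonpositive. For the connection between this condition and $\ell_1$-nonexpansiveness, see [6].

**Lemma 2.5.** *Let $f$ be a $p$-accretive Z-function, let $x^*$ be complementary, and put $w^*=f(x^*)$. Then (4) holds for all $x,y$. Moreover,*

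$$\sum_i d_i\psi(y_i)w_i^*\le\sum_i d_i\psi(y_i)f_i(y)\qquad\text{if $y$ is feasible}, \tag{5}$$

$$\sum_i d_i\psi(-x_i)f_i(x)\le\sum_i d_i\psi(-x_i)w_i^*\qquad\text{if } f(x)\ge0. \tag{6}$$

*Proof.* Apply (4) to $x$ and $z=\min(x,y)$. Only indices with $x_i>y_i$ contribute, and for these $z_i=y_i$ and $f_i(z)\ge f_i(y)$. This gives (4) for $x,y$.

The function $\psi$ is nondecreasing, $x^*\ge0$, and $x_i^*=0$ wherever $w_i^*\neq0$. Hence
$$\sum d_i\psi(y_i)w_i^*=\sum d_i\psi(y_i-x_i^*)w_i^*\le\sum d_i\psi(y_i-x_i^*)f_i(y)\le\sum d_i\psi(y_i)f_i(y),$$
and
$$\sum d_i\psi(-x_i)f_i(x)\le\sum d_i\psi(x_i^*-x_i)f_i(x)\le\sum d_i\psi(x_i^*-x_i)w_i^*=\sum d_i\psi(-x_i)w_i^*.\qquad∎$$

## 3. The chord algorithm and the main result

Let $f$ be a $\kappa$-regular, $p$-accretive M-function. The algorithm keeps a feasible vector $u$, which is an upper bound on $x^*$. It also keeps a positive vector $c$, which is a guess at an upper bound on $w^*=f(x^*)$. The $i$th complementarity condition is replaced by the line through $(u_i,0)$ and $(0,c_i)$. A nonnegative solution improves $u$, and any other solution indicates where to increase $c$.

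Let $W=3\kappa^3$, and let $\Lambda$ be an integer with $2^\Lambda\ge3W$, to be fixed in Theorem 3.4. Put

$$\tau=2^{-\Lambda},\qquad \ell=\begin{cases}2\Lambda&\text{if }p=1,\\ 1/(p-1)&\text{if }p>1,\end{cases}\qquad K=\lceil4\Lambda\ell\rceil .$$

**Algorithm**

*Step 0.* Solve $f(u)=\kappa\mathbf 1$.

*Step 1.* If $\Lambda$ phases have been completed, return $u$. Otherwise begin a new phase with $c=\tau\mathbf 1$.

*Step 2.* Solve
$$u_if_i(x)+c_ix_i=c_iu_i,\qquad i=1,\dots,n. \tag{7}$$
If $x\ge0$, go to step 3. Otherwise go to step 4.

*Step 3 (acceptance).* Replace $u$ by $(x-f(x)/\kappa)^+$. If this is the $K$th acceptance of the phase, the phase is complete; go to step 1. Otherwise go to step 2.

*Step 4 (rejection).* For each $i$ with $x_i<0$, put
$$\xi_i=-x_i/u_i,\qquad s_i=\Bigl(\xi_i\big/\max_j\xi_j\Bigr)^{p-1},$$
and replace $c_i$ by $(1+s_i)c_i+\tau$. For the other indices $\xi_i=s_i=0$, and $c_i$ is unchanged. Go to step 2.

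The work between cycles consists of $O(n)$ arithmetic operations and powers. The weights $d_i$ are never used.

**Lemma 3.1.** *The vector $u$ remains feasible and never increases. Every solution of (7) satisfies $x\le u$ and $0\le f(x)\le W\mathbf 1$. If $x_i<0$, then $u_i>0$ and*
$$c_i<c_i(1+\xi_i)=f_i(x)\le W. \tag{8}$$
*For each $i$, the sum of $s_i$ over the rejections of one phase is at most $2\Lambda$.*

*Proof.* Suppose that $u$ is feasible and $u\le\bar u$, as is the case initially. The left side of (7), evaluated at $u$, is at least the right side. So $x\le u$ by Lemma 2.3(c).

If $u_i>0$, then $f_i(x)=c_i(u_i-x_i)/u_i\ge0$. If $u_i=0$, then $x_i=0$, and the Z-property gives $f_i(x)\ge f_i(u)\ge0$. It follows that $f^{-1}(0)\le x\le\bar u$. Hence $\|x\|\le2\kappa^2$ and $\|f(x)\|\le W$, and (8) follows.

At an acceptance, the new vector $u'$ satisfies $0\le u'\le x$ and $\kappa(x-u')\le f(x)$. By Lemma 2.3(a) it is feasible.

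Finally, $c_i$ starts a phase at $2^{-\Lambda}$. Each update multiplies it by at least $1+s_i\ge2^{s_i}$. By (8), each update leaves it at most $2W+\tau\le2^\Lambda$. ∎

**Lemma 3.2.** *The number of consecutive rejections is at most $N$, where $N=2\Lambda$ if $p=1$ and $N=22p\Lambda^2$ if $p>1$.*

*Proof.* Let $x$ be rejected, let $c'\ge c$ be the updated vector, and let $x'$ be the next solution. Since $x\le u$,
$$u_if_i(x)+c_i'x_i\le c_i'u_i\qquad\text{for all }i.$$
So $x\le x'$ by Lemma 2.3(c). Each $\xi_i$ is therefore nonincreasing along a run of rejections.

If $p=1$, an index that is negative at the last rejection of the run has $s_i=1$ throughout the run. Lemma 3.1 gives the bound.

Let $p>1$, and consider $4\Lambda+1$ consecutive rejections. Write $\bar\xi$ for $\max_j\xi_j$ at the first of them. If some $\xi_i\ge2^{-1/p}\bar\xi$ at the last, then $s_i\ge1/2$ at all of them, contrary to Lemma 3.1. Thus $\max_j\xi_j$ falls by a factor of at least $2^{1/p}$ every $4\Lambda$ rejections. By (8) it never exceeds $W/\tau\le2^{2\Lambda}$.

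On the other hand, suppose that $x'$ is also rejected, and let $x_i'<0$. Then $x_i<0$. By (8), Lemma 2.3(a) and $\kappa u_i\le W$,
$$c_i+\tau\le c_i'<f_i(x')\le f_i(x)+\kappa(x_i'-x_i)\le c_i(1+\xi_i)+\kappa u_i\xi_i\le c_i+2W\xi_i .$$
So $\max_j\xi_j>\tau/(2W)\ge2^{-2\Lambda}$ at every rejection of a run except possibly the last. The run therefore has length at most $16p\Lambda^2+4\Lambda+2\le22p\Lambda^2$. ∎

We measure progress by
$$V(u)=\sum_i d_i\psi(u_i)w_i^*,\qquad G(x)=\sum_{i:\,x_i>\tau}d_i\psi(x_i)f_i(x).$$
The function $G$ is a complementarity gap. The function $V$ is unknown to the algorithm, but it is isotone and so never increases. Put $E=\tau DW^{p-1}$.

A rejection may increase $c_i$ at indices where $w_i^*=0$. The main point of the next proof is that (6) charges all increases to the indices where $w^*_i>0$, and Lemma 3.1 limits the total charge to each index.

**Lemma 3.3.** *Suppose a phase begins with $u^0$ and ends with $u^1$. Then some vector $x$ accepted in the phase satisfies*
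$$G(x)\le\tfrac12V(u^0)+\ell(N+1)E, \tag{9}$$
*and every vector $x$ accepted in the phase satisfies*
$$V(u^1)\le G(x)+2\kappa E. \tag{10}$$

*Proof.* Define
$$\Psi(t)=\int_\tau^{\max(t,\tau)}\frac{\psi(r)}r\,dr,\qquad A=\sum_i d_ic_i\Psi(u_i).$$
For $0\le t\le W$ we have $0\le\Psi(t)\le\ell\psi(t)$. Hence $A\ge0$ always, and $A\le\ell E$ at the start of the phase.

Consider a rejection. We have
$$\psi(-x_i)=\psi(u_i)\,s_i\,(\max_j\xi_j)^{p-1}\qquad\text{for all } i.$$
Therefore (6) and (8) give
$$\sum_i d_i\psi(u_i)s_ic_i\le\sum_i d_i\psi(u_i)s_iw_i^* .$$
Since $u\le u^0$, the rejection increases $A$ by at most
$$\ell\sum_i d_i\psi(u_i^0)w_i^*s_i+\ell E .$$
A phase contains at most $KN$ rejections. By Lemma 3.1 they increase $A$ by at most $2\Lambda\ell V(u^0)+KN\ell E$ in total.

Consider next an acceptance of $x$. If $x_i>\tau$, then
$$c_i\bigl(\Psi(u_i)-\Psi(x_i)\bigr)\ge c_i\psi(x_i)\frac{u_i-x_i}{u_i}=\psi(x_i)f_i(x).$$
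The new $u$ is at most $x$, so $A$ decreases by at least $G(x)$. Summing over the $K$ accepted vectors gives
$$\sum G(x)\le\ell E+2\Lambda\ell V(u^0)+KN\ell E .$$
Since $K\ge4\Lambda\ell$, the smallest term satisfies (9).

To prove (10), let $x$ be accepted. Form $y$ from $x$ by setting to zero every coordinate with $x_i\le\tau$ and $f_i(x)\ge\kappa\tau$. By Lemma 2.3(a), $y$ is feasible. Also
$$u^1\le(x-f(x)/\kappa)^+\le y,\qquad f(y)\le f(x)+\kappa\tau\mathbf 1 .$$
If $0<y_i\le\tau$, then $f_i(x)<\kappa\tau$, so $f_i(y)\le2\kappa\tau$. Now (5) yields
$$V(u^1)\le V(y)\le\sum_i d_i\psi(y_i)f_i(y)\le G(x)+2\kappa E.\qquad∎$$

**Theorem 3.4.** *Fix $1\le p<\infty$. Let $f$ be a $\kappa$-regular M-function that is $p$-accretive with weights of sum at most $D$. Let $0<\varepsilon\le1$ and $L=\log_2(\kappa D/\varepsilon)$. There is a constant $C_p$ such that the algorithm, with $\Lambda=\lceil C_pL\rceil$, returns a feasible $u$ satisfying*
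$$x^*\le u\le x^*+\varepsilon\mathbf 1$$
*after $O(L^4)$ cycles. The constants depend only on $p$.*

*Proof.* Let $\eta=\varepsilon/\kappa^2$. For fixed $p$ we have $\ell(N+1)=O(\Lambda^2)$. Hence $C_p$ can be chosen so that
$$2^\Lambda\ge3\eta^{-p}DW^{p-1}\bigl(W+2\ell(N+1)+4\kappa\bigr). \tag{11}$$
In particular $2^\Lambda\ge3W$ and $\tau\le\eta$.

Put $E'=(\ell(N+1)+2\kappa)E$. Initially $V\le DW^p$. By Lemma 3.3, each phase replaces $V$ by at most $V/2+E'$. So $V\le2\tau DW^p+2E'$ at the start of the last phase. By (9) and (11), some $x$ accepted in that phase has
$$G(x)\le\tau DW^p+2E'\le\eta^p.$$

If $x_i>\eta$, then $\eta^{p-1}f_i(x)\le G(x)$, so $f_i(x)\le\eta$. Lemma 2.3(e) gives $\|x-x^*\|\le\varepsilon$. The vector returned is feasible and at most $x$, so it lies between $x^*$ and $x$.

The number of cycles is at most $1+\Lambda K(N+1)$. If $p=1$, then $K=O(\Lambda^2)$ and $N=O(\Lambda)$. If $p>1$, then $K=O(\Lambda)$ and $N=O(\Lambda^2)$. ∎

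If a small residual is enough, the assumptions on the inverse of $f$ can be dropped.

**Corollary 3.5.** *Let $f$ be a $p$-accretive Z-function on $\mathbf R^n$ with Lipschitz constant $\kappa\ge2$ and $\|f(0)\|\le\kappa$. Suppose there is a feasible vector of norm at most $\kappa$. With $p,D,\varepsilon,L$ as in Theorem 3.4, $O(L^4)$ cycles yield a vector $x\ge0$ that lies below every feasible vector and satisfies $\|\min(x,f(x))\|\le\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(2\kappa)$ and $g(x)=f(x)+\delta x$. Then $g$ is a $p$-accretive Z-function, and a cycle for $g$ is a cycle for $f$. As in the proof of Lemma 2.5, (4) holds for all $x,y$. Hence
$$\delta\sum_i d_i\bigl((x_i-y_i)^+\bigr)^p\le\sum_i d_i\psi(x_i-y_i)\bigl(g_i(x)-g_i(y)\bigr).$$
This shows that $g$ is inverse isotone and that $\delta\|(x-y)^+\|\le D\|g(x)-g(y)\|$. So $g$ is a $(\kappa+D/\delta)$-regular M-function.

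Let $x^\delta$ be its complementary solution. Every vector feasible for $f$ is feasible for $g$, and so lies above $x^\delta$. In particular $\|x^\delta\|\le\kappa$, whence $\|\min(x^\delta,f(x^\delta))\|\le\delta\kappa=\varepsilon/2$.

Apply Theorem 3.4 to $g$ with accuracy $\delta$, and put $x=(u-\delta\mathbf 1)^+$. Then $x^\delta-\delta\mathbf 1\le x\le x^\delta$. The residual at $x$ differs from that at $x^\delta$ by at most $\kappa\delta=\varepsilon/2$. ∎

## 4. Lower bounds

We now show that neither accretivity nor the Z-property can be omitted from Theorem 3.4. Throughout this section, (3) is scaled so that $\alpha_i+\beta_i=1$.

### M-functions without accretivity

For $t\in\{-1,0,1\}^n$ we construct a function whose complementary solution is $t^+$. A sufficiently large error in one coordinate will conceal all later entries of $t$. The thresholds decrease with the index, which prevents the amplification of errors from compounding.

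For $s=1,\dots,n$ let $\theta_s=2(n-s)+1$, and define
$$P_s(x)=\max_{j<s}\,\min\bigl\{8n(x_j-t_j^+)^+,\ 2(n-j)\bigr\},$$
$$Q_s(x)=\max_{j<s}\,\min\bigl\{8n(t_j^+-x_j)^+,\ 2(n-j)\bigr\},$$
with $P_1=Q_1=0$. Put
$$H_s=\max(P_s,Q_s),\qquad A_s=(P_s-\theta_s)^+,\qquad B_s=(Q_s-\theta_s)^+.$$
Let $\chi$ be the projection of $\mathbf R$ onto $[-1,1]$, and set
$$z_s(x)=\chi\Bigl(t_s\bigl(1-\max(A_s,B_s)\bigr)^++A_s-B_s\Bigr),\qquad f^t(x)=x-z(x).$$
The value $z_s(x)$ depends only on $x_1,\dots,x_{s-1}$ and $t_1,\dots,t_s$. It equals $t_s$ when $H_s\le\theta_s$.

**Lemma 4.1.** *If $H_s\ge\theta_s$, then $z_r=\chi(P_s-Q_s)$ for all $r>s$. If $H_s\ge\theta_s+1$, this also holds for $r=s$.*

*Proof.* In either case $\theta_r\le H_s-1$. The terms with $s\le j<r$ in $P_r$ and $Q_r$ are at most $\theta_s-1\le H_s-1$. Hence $\max(A_r,B_r)\ge1$, and
$$z_r=\chi\bigl(\max(P_r,\theta_r)-\max(Q_r,\theta_r)\bigr).$$
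Suppose $P_s=H_s$. The first maximum is $P_s$, and the second is $\max(Q_s,h)$ for some $h\le P_s-1$. Thus $z_r=\min(P_s-Q_s,1)$. The case $Q_s=H_s$ is symmetric. ∎

Let $s(x)$ be the first index with $H_s(x)\ge\theta_s$, or $n+1$ if there is none.

**Lemma 4.2.** *The function $f^t$ is a piecewise linear, $25n$-regular M-function. Its complementary solution is $t^+$.*

*Proof.* The expression $t_s(1-\max(A,B))^++A-B$ is nondecreasing in $A$ and nonincreasing in $B$. Therefore $z$ is isotone and $f^t$ is a Z-function. Also $\|z\|\le1$, and $z$ has Lipschitz constant at most $24n$.

Being triangular, $f^t$ is a bijection. We claim that
$$(f^t)^{-1}(w)=w+z(w+t). \tag{12}$$
Put $y=w+t$, $s=s(y)$ and $x=w+z(y)$. For $r<s$ we have $z_r(y)=t_r$, so $x_r=y_r$. Hence $z_r(x)=z_r(y)$ for $r\le s$, and by Lemma 4.1 also for $r>s$. This proves (12).

By (12), the inverse is isotone and has Lipschitz constant at most $24n+1$. Finally $z(t^+)=t$, so $f^t(t^+)=(-t)^+$. ∎

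**Theorem 4.3.** *Let $\varepsilon<1/2$. A deterministic algorithm that finds the solution to within $\varepsilon$ for every $25n$-regular M-function uses at least $n$ cycles on one of them. For every randomized algorithm limited to $T$ cycles, there is such a function on which its probability of success is at most $6T/n+(2/3)^{n/2}$.*

*Proof.* For $f^t$, system (3) reads $x_j=\alpha_jz_j(x)+b_j$. Put $\Delta_j(a)=\alpha_ja+b_j-a^+$. Say that the system *misses* index $j$ if $|\Delta_j(t_j)|\ge1/4$. Since
$$\Delta_j(-1)+\Delta_j(1)-2\Delta_j(0)=-1,$$
at least one of the three values of $t_j$ causes a miss.

We claim that if $j$ is missed, then the answer does not depend on $t_{j+1},\dots,t_n$. We may assume $j<n$. The coordinates $x_1,\dots,x_j$ and $z_1,\dots,z_j$ never depend on these entries. There are two cases for the later coordinates.

- If $s(x)\le j$, Lemma 4.1 expresses every $z_r$ with $r>j$ through the first $j$ coordinates of $x$ and $t$.
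- If $s(x)>j$, then $z_j=t_j$, so $|x_j-t_j^+|\ge1/4$. Hence $H_{j+1}\ge2(n-j)=\theta_{j+1}+1$, and Lemma 4.1 gives the same conclusion.

This proves the claim.

Against a deterministic algorithm, choose $t_j$ so that the $j$th system misses $j$, for $j=1,\dots,n-1$. The first $n-1$ answers are then the same for $t_n=0$ and $t_n=1$. The two solutions are at distance $1$, which proves the first assertion.

For the second, fix the random choices of the algorithm and draw $t$ uniformly. Put $k_0=0$. Let $k_m$ be the first index after $k_{m-1}$ missed by the $m$th system, or $n$ if there is none. By induction, $k_m$ is a stopping time for the sequence $t_1,t_2,\dots$, and the first $m$ answers are determined by $t_1,\dots,t_{k_m}$.

Each newly examined index is missed with conditional probability at least $1/3$. So the expectation of $k_T$ is at most $3T$, and $k_T\ge n/2$ has probability at most $6T/n$. Given $k_T$ and the entries up to it, the output is fixed and the remaining entries are independent and uniform. The output is then within $\varepsilon$ of $t^+$ with probability at most $(2/3)^{n-k_T}$. Averaging over the choices of the algorithm completes the proof. ∎

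Tamir's algorithm uses at most $n+1$ cycles in our sense, since its initial evaluation of $f(0)$ counts as one. It finds the exact solution.

### Monotone functions without the Z-property

We use Minty's parametrization [11]. If $R$ is a Euclidean contraction of $\mathbf R^n$, the equations
$$x=\tfrac12\bigl(v+R(v)\bigr),\qquad f(x)=\tfrac12\bigl(v-R(v)\bigr) \tag{13}$$
define a monotone bijection $f$. In these variables (3) becomes
$$v_i=\sigma_i+\lambda_iR_i(v),\qquad\text{where }\sigma_i=2b_i,\quad\lambda_i=\alpha_i-\beta_i\in[-1,1]. \tag{14}$$
This system has a unique solution by the contraction principle. Conditions (1)–(2) say that $v_i=|R_i(v)|$ for all $i$.

Let $n\ge2$, $k=\lceil4\ln n\rceil$ and $\gamma=\sqrt{48k/n}$. Let $m\ge1$ be an integer with $\gamma^2m\le1/2$, and put $\rho=1-\gamma^2m$.

For $t\le m$, take distinct indices $j_1,\dots,j_t$ and signs $\omega_1,\dots,\omega_t\in\{-1,1\}$. Let $C_t$ be the cone of vectors $y$ that vanish outside these indices and satisfy $y_{j_1}\ge\dots\ge y_{j_t}\ge0$.

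**Lemma 4.4.** *For every $v$ there is a unique $y=Y^t(v)\in C_t$ such that $r=v-y$ satisfies*
$$\bigl(r-\gamma|r|\mathbf 1\bigr)^T(y'-y)\le0\qquad\text{for all }y'\in C_t. \tag{15}$$
*The map*
$$R^t(v)=\omega_1e^{j_1}+\rho\sum_{s=1}^{t-1}\omega_{s+1}\,Y^t_{j_s}(v)\,e^{j_{s+1}}$$
*is a contraction. The function it defines by (13) is $n^2$-regular and strongly monotone with modulus $1/n$. Its complementary solution has $x^*_{j_t}=\frac12(1+\omega_t)\rho^{t-1}$.*

*Proof.* The function $|v-y|+\gamma\mathbf 1^Ty$ attains its minimum on $C_t$. (It is the objective of the square-root lasso [1].) If $r\ne0$ at a minimizer, (15) is the optimality condition multiplied by $|r|$. If $r=0$, (15) is trivial.

Take solutions of (15) for two vectors $v$, and denote differences by $\Delta$. Adding the two inequalities gives
$$\Delta r^T\Delta y\ge-\gamma\sqrt m\,|\Delta r|\,|\Delta y|.$$
Hence
$$|\Delta v|^2=|\Delta y+\Delta r|^2\ge(1-\gamma^2m)|\Delta y|^2=\rho|\Delta y|^2 .$$
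This proves uniqueness, and shows that $R^t$ has Lipschitz constant at most $\sqrt\rho\le1-\gamma^2/2$.

By (13), both $|\Delta x|$ and $|\Delta f|$ lie between $\gamma^2|\Delta v|/4$ and $|\Delta v|$. Also
$$\Delta x^T\Delta f\ge\tfrac14(1-\rho)|\Delta v|^2\ge\tfrac14\gamma^2|\Delta x|^2.$$
At $x=0$ we have $f(0)=v=-R^t(v)$. Since $|R^t(0)|=1$, this gives $|f(0)|\le2/\gamma^2$. The regularity and the modulus follow from $4/\gamma^2\le n$.

Finally, $v=\sum_{s\le t}\rho^{s-1}e^{j_s}$ lies in $C_t$. So $Y^t(v)=v$, and $v_i=|R^t_i(v)|$ for all $i$. ∎

**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $0<\varepsilon\le1/4$. Suppose a deterministic algorithm finds the solution to within $\vareps ilon$ for every $n^2$-regular function that is strongly monotone with modulus $1/n$. Then on one such function it uses at least*
$$m=\Bigl\lfloor c_0\min\Bigl\{\frac n{\ln n},\ \sqrt{\frac{n\ln(1/\varepsilon)}{\ln n}}\Bigr\}\Bigr\rfloor$$
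*cycles.*

*Proof.* We may assume $m\ge1$. For small $c_0$ we have $\gamma^2m\le1/2$, $m\le n/4$ and
$$\rho^{m-1}\ge\exp(-2\gamma^2m^2)>2\varepsilon .$$
Suppose the algorithm uses $m-1$ cycles. We choose the indices and signs as it runs, so that all its answers are correct for $R^m$ with either value of $\omega_m$. By Lemma 4.4, this contradicts its accuracy. The random choices below serve only to prove that suitable indices exist.

*The choices.* Let $U_t$ be the complement of $\{j_1,\dots,j_{t-1}\}$. When the $t$th system $(\sigma^t,\lambda^t)$ is presented, put
$$a_t=\frac\gamma2\Bigl(\sum_{j\in U_t}(\sigma^t_j)^2\Bigr)^{1/2},\qquad X^t_j=|\sigma_j^t|/a_t\quad(j\in U_t),$$
with $X^t=0$ if $a_t=0$. Then $\sum_j(X^t_j)^2\le4/\gamma^2$.

At time $s$, draw $j_s$ uniformly from those $j\in U_s$ that satisfy
$$X^t_j\le\max\{1,(s-t)/k\}\qquad\text{for all }t\le\min(s,m-1). \tag{16}$$
The number of indices excluded by (16) is at most
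$$\frac4{\gamma^2}\Bigl(k+1+\sum_{h>k}\frac{k^2}{h^2}\Bigr)\le\frac{12k}{\gamma^2}=\frac n4 .$$
So at least $n/2$ candidates remain.

If $s<m$, choose $\omega_s$ with $\lambda^s_{j_s}\omega_s\le0$, and answer the $s$th system using $R^s$. Call the resulting solution of (14) $v^s$.

*A favorable outcome.* We show that, with positive probability,
$$\sum_{s=t+1}^{t+h}X^t_{j_s}\le h\qquad\text{whenever }1\le t<t+h\le m. \tag{17}$$
For $h\le k$ this follows from (16).

Let $h>k$. Each variable $Z_s=(k/h)X^t_{j_s}$ in this range lies in $[0,1]$. By the Cauchy–Schwarz inequality, the conditional mean of $X^t_{j_s}$, given the earlier choices, is at most
$$\sqrt{8/(\gamma^2n)}=(6k)^{-1/2}\le1/4.$$
Since $\exp Z\le1+2Z$ on $[0,1]$, the expectation of $\exp(\sum Z_s)$ is at most $\exp(k/2)$. So (17) fails for a given pair $(t,h)$ with probability at most $\exp(-k/2)\le n^{-2}$. There are fewer than $n^2$ pairs. Fix an outcome for which (17) holds.

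*Consistency.* Fix $t<m$, and put $y=Y^t(v^t)$ and $r=v^t-y$. For $j\in U_{t+1}$ we have $r_j=v_j^t=\sigma^t_j$. By (16), $|\sigma^t_{j_t}|\le a_t$. Therefore
$$\gamma|r|\ge2a_t-\gamma a_t\ge a_t. \tag{18}$$

The choice of $\omega_t$ gives $v^t_{j_t}\le\sigma^t_{j_t}\le\gamma|r|$. It follows that $y_{j_t}=0$. Otherwise, applying (15) to the vector $y'$ obtained by setting this entry to zero would give $v^t_{j_t}-y_{j_t}\ge\gamma|r|$.

Every member of $C_m$ is a member of $C_t$ plus a nonnegative combination of the vectors $e^{j_{t+1}}+\dots+e^{j_{t+h}}$. By (17) and (18), each of these vectors has nonpositive inner product with $r-\gamma|r|\mathbf 1$. Hence (15) holds on all of $C_m$, and $Y^m(v^t)=y$.

Since $y_{j_s}=0$ for $s\ge t$, we obtain $R^m(v^t)=R^t(v^t)$, whatever the value of $\omega_m$. Thus all the answers given are correct for $R^m$. ∎

For $\varepsilon=1/n$ the bound is $\Omega(\sqrt n)$. It is nearly attained by the short-step method of Kojima, Mizuno and Yoshise [10]. We repeat their argument to show that it needs no smoothness when each step is a cycle.

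Call $x$ *centered at* $\mu>0$ if $x>0$, $w=f(x)>0$ and $|xw-\mu\mathbf 1|\le\mu/4$, with products taken componentwise.

**Proposition 4.6.** *Let $f$ be continuous and strongly monotone with modulus $\nu$. Given a point centered at $\mu$, the solution can be found to within $\varepsilon$ in $O\bigl(\sqrt n\,\log(2+n\mu/(\nu\varepsilon^2))\bigr)$ cycles.*

*Proof.* Put $\mu'=(1-1/(8\sqrt n))\mu$, and solve
$$x_if_i(x')+w_ix_i'=x_iw_i+\mu',\qquad i=1,\dots,n.$$
After division by $x_i$ this is a continuous, strongly monotone system, so it has a unique solution. Put
$$w'=f(x'),\qquad a=(x'-x)\sqrt{w/x},\qquad b=(w'-w)\sqrt{x/w}.$$
Then $a^Tb\ge0$ and $a+b=(\mu'\mathbf 1-xw)/\sqrt{xw}$. Hence
$$|a|^2+|b|^2\le\frac{(3\mu/8)^2}{3\mu/4}=\frac{3\mu}{16}.$$
It follows that $x'\ge x/2$, $w'\ge w/2$ and $|x'w'-\mu'\mathbf 1|=|ab|\le3\mu/32\le\mu'/4$. So $x'$ is centered at $\mu'$. Finally, a point centered at $\mu$ satisfies $\nu|x-x^*|^2\le x^Tw\le2n\mu$. ∎

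For the functions of Lemma 4.4, the single cycle $x+f(x)=4\cdot\mathbf 1$ yields a point centered at $4$, because $Y^t(4\cdot\mathbf 1)=0$. The lower bound is therefore not caused by the lack of a starting point.

## 5. Applications

In each example the function is assumed to be defined on all of $\mathbf R^n$, since rejected cycles leave the nonnegative orthant. Theorem 3.4 applies when the function is a regular M-function. Corollary 3.5 applies when it is only Lipschitz and the problem is feasible.

*Nonlinear Leontief systems.* Let $a(x)$ be the vector of inputs consumed at gross output $x$, and let $b$ be the final demand. If $a$ is isotone, then $f(x)=x-a(x)-b$ is a Z-function, as in [14, Section 4]. Suppose there are positive prices $d$ at which additional output never costs more than it is worth:
$$d^T\bigl(a(y)-a(x)\bigr)\le d^T(y-x)\qquad\text{for }x\le y .$$
After $d$ is scaled to have least entry $1$, $f$ is 1-accretive with these weights. Returns to scale may alternate between increasing and decreasing, and the inputs need not be separable across industries. The algorithm does not need the prices, only a bound on their ratios.

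*Nonlinear networks.* Following Rheinboldt [13], let
$$f_i(x)=g_i(x_i)+\sum_{j\neq i}\varphi_{ij}(x_i,x_j).$$
Here $g_i$ is nondecreasing, and the flow $\varphi_{ij}$ is nondecreasing in its first argument and nonincreasing in its second. If flow is conserved, meaning that $\varphi_{ij}(s,t)=-\varphi_{ji}(t,s)$, then $\mathbf 1^Tf(x)=\sum_i g_i(x_i)$ is isotone. So $f$ is 1-accretive with $D=n$, even if it is neither a gradient nor monotone. A cycle solves the same network after each node has been either held at a fixed potential or joined to a source by a linear branch.

*Convex submodular minimization.* The gradient of a differentiable convex submodular function is a monotone Z-function, and so is 2-accretive with $D=n$. Conditions (1)–(2) describe its minima over the orthant. A cycle of the chord algorithm is an unconstrained minimization, with some variables fixed at zero and a separable quadratic added.

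*Matrices.* Let $f(x)=Mx+q$ be $\kappa$-regular, where $M$ is an M-matrix, symmetric or not. The entries of $(M^T)^{-1}\mathbf 1$ are at least $1/\kappa$, and their sum is at most $n\kappa$. So $f$ is 1-accretive with $D\le n\kappa^2$. Accretivity is thus automatic for M-matrices, whereas by Theorem 4.3 it cannot be dropped for nonlinear M-functions.

## References

[1] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming", *Biometrika* 98 (2011) 791–806.

[2] O. Bokanowski, S. Maroso and H. Zidani, "Some convergence results for Howard's algorithm", *SIAM Journal on Numerical Analysis* 47 (2009) 3001–3026.

[3] R. Chandrasekaran, "A special case of the complementary pivot problem", *Opsearch* 7 (1970) 263–268.

[4] L. Chen, R. Peng and D. Wang, "$\ell_2$-norm flow diffusion in near-linear time", arXiv:2105.14629 (2021).

[5] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM* 42 (1995) 488–499.

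[6] M.G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings", *Proceedings of the American Mathematical Society* 78 (1980) 385–390.

[7] C. Daskalakis, G. Farina and B.H. Zhang, "Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$", arXiv:2607.23863 (2026).

[8] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming* 113 (2008) 1–14.

[9] M. Hintermüller, K. Ito and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method", *SIAM Journal on Optimization* 13 (2002) 865–888.

[10] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems", *Mathematical Programming* 44 (1989) 1–26.

[11] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* 29 (1962) 341–346.

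[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10 (1994) 451–463.

[13] W.C. Rheinboldt, "On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows", *Journal of Mathematical Analysis and Applications* 32 (1970) 274–307.

[14] A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions", *Mathematical Programming* 7 (1974) 17–31.

[15] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research* 62 (1996) 233–252.

[16] A. Vladu, "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices", arXiv:2504.20619 (2025).

[17] "Polynomial-time fixed-point computation in every fixed $\ell_p$ norm", arXiv:2612.20066 (2026).

[18] "Computing fixed points of $\ell_1$-contractions in polynomial time", arXiv:2612.23939 (2026).
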